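# Alternating Preconditioners Turn Privacy Noise into Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The private optimizer DP² of Li et al. alternates between DP-SGD and steps that use a delayed preconditioner. We study what the alternation itself costs. We show that it can convert zero-mean privacy noise into steady uphill motion: on a convex Lipschitz loss in high dimension, with no sampling noise and no clipping, the loss of DP² grows linearly at every learning rate. Even with a fixed, noiseless preconditioner, $N$ alternations can multiply the excess risk of DP-SGD by $\sqrt N$. This happens whether the preconditioner is applied before or after privatization. The factor disappears if its square root is applied on each side. For that order and long phases, we recover the DP-SGD rate with the dimension $d$ replaced by $d+\log(N|\mathcal S|)$, where $\mathcal S$ is the set of preconditioner schedules the optimizer might select. The dependence on $|\mathcal S|$ is necessary.

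## 1 Introduction

A preconditioner estimated from private gradients inherits their noise. Li et al. [1] reduce this noise by averaging. Their method, DP², runs $s$ steps of DP-SGD, builds a preconditioner from the averaged gradients, uses it for $s$ steps, and repeats. They describe the choice of $s$ as a trade-off between noise and staleness, both of which concern the quality of the preconditioner. But $s$ also determines how often the update rule changes, and their convex guarantee deteriorates exponentially in that number. This leads to our question: **If the preconditioner were neither noisy nor stale, would switching it on and off be harmless?**

The answer depends on where the noise enters. Each coordinate of a noisy gradient method has a *temperature*, the ratio of its noise variance to its effective learning rate. Turning on the preconditioner in DP² changes the temperatures, so the iterate settles at a different distance from the floor of a valley. It also changes the direction in which the iterate settles. The outward and return trips therefore do not cancel, and the residue can point up the valley in every round. If the temperatures agree, all phases share one free energy, which limits this motion.

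**Contributions.** We prove that a temperature mismatch costs a factor $\sqrt N$ over $N$ rounds, even for a fixed preconditioner (Theorem 1). We prove that DP² itself, with its own RMSProp rule, moves uphill on a convex loss (Theorem 2). For the order of operations that matches the temperatures, we give a high-probability guarantee for any number of rounds (Theorem 3). It requires neither smoothness, nor bounded iterates, nor any relation between successive preconditioners. It pays for the information used to choose them, and we show that this payment is unavoidable (Theorem 4).

## 2 Background and Related Work

**Private adaptive optimization.** For $C$-Lipschitz convex losses and radius $R$, DP-SGD attains excess empirical risk $\tilde O(RC\sqrt d/(n\varepsilon))$ under $(\varepsilon,\delta)$-differential privacy, which is optimal [2]. Asi et al. [3] improve on it when the gradient geometry is known. Li et al. [1] compare preconditioning before and after privatization and favor the former, as do Ganesh et al. [4]. The convex theorem of [1] assumes bounded iterates and a constant number of rounds, and its non-convex theorem assumes smoothness. Neither conflicts with our lower bounds. Privatizing in whitened coordinates, which we call the balanced order, is used in private natural gradient descent [5]. Our contribution is its behavior under switching.

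**Changing preconditioners.** Reddi et al. [6] show that Adam and RMSProp can fail because the preconditioner reacts to rare large gradients. In Theorem 1 the preconditioner reacts to nothing, and all examples have the same loss. The balanced order is a preconditioned Langevin algorithm. Falk et al. [7] prove convergence of such algorithms with time-varying preconditioners. They require a smooth potential and preconditioners that are uniformly well conditioned and Hölder in time. Theorem 3 concerns convex losses and needs none of these conditions. We know of no earlier lower bound for alternation under privacy noise.

**Ideas we use.** Temperature ratchets and the conversion of information into work are classical in physics [8, 9], and they suggested our constructions. Our upper bound builds on the Wasserstein analysis of Langevin algorithms by Durmus et al. [10], the moving comparators of Zamani and Glineur [11], and Marton's method of proving concentration by conditioning [12].

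**Notation.** We minimize $F=\frac1n\sum_i f_i$ on $\mathbb R^d$, where each $f_i$ is convex. A minimizer is $w^*$, and $F^*=F(w^*)$. We write $\|w\|_D^2=w^\top Dw$. At step $t$, $B^t$ is a uniform mini-batch of size $b$, $g^{i,t}\in\partial f_i(w^t)$, and $g^t=\frac1b\sum_{i\in B^t}g^{i,t}$. The vectors $Z^t\sim\mathcal N(0,I)$ are independent.

## 3 Alternating Private Optimization

Training consists of $N\ge2$ rounds. Round $k$ has an *SGD phase* of $s$ steps with $D=I$, followed by an *adaptive phase* of $s$ steps with a positive definite matrix $D=D_k$. There are $T=2sN$ steps in all.

**Three orders of operations.** Given a noise multiplier $\sigma>0$, put $\nu=\sigma C/b$. For $\lambda\in[0,1]$, consider

$$
w^{t+1}=w^t-\alpha D^{-\lambda}\Big(\frac1b\sum_{i\in B^t}\operatorname{clip}\big(D^{\lambda-1}g^{i,t},C\big)+\nu Z^t\Big).\tag{1}
$$

DP² takes $\lambda=0$, and the alternative considered in [1] is $\lambda=1$. We call $\lambda=\frac12$ the *balanced order*. DP²-RMSProp starts from $v=0$ and, after each SGD phase, sets

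$$
v\leftarrow\beta v+(1-\beta)(G/s)^2,\qquad D_k=\operatorname{diag}(\sqrt v+\epsilon),\tag{2}
$$

where $G$ is the sum of the privatized gradients of that phase. DP²-AdaGrad uses $v\leftarrow v+(G/s)^2$ instead.

**Temperatures.** The experiments of [1] give the adaptive phases their own learning rate $\alpha'$ and threshold $C'$. When nothing is clipped, an adaptive step is then

$$
w^{t+1}=w^t-\alpha\,(Mg^t+\nu SZ^t),\qquad M=\frac{\alpha'}{\alpha}D^{-1},\quad S=\frac{\alpha'C'}{\alpha C}D^{-\lambda}.\tag{3}
$$

A gradient $g$ escapes clipping exactly when $\|S^{-1}Mg\|\le C$. For diagonal $D$, the temperature of coordinate $j$ relative to the SGD phase is

$$
\Theta_j=\frac{S_j^2}{M_j}=\frac{\alpha'C'^2}{\alpha C^2}\,D_j^{1-2\lambda}.
$$

Only the balanced order makes this independent of $D$. Except in Theorem 1, we take $\alpha'=\alpha$ and $C'=C$.

**Privacy guarantees.** If $D_k$ depends only on earlier outputs, each step of (1) post-processes one subsampled Gaussian mechanism. Every order therefore has the privacy guarantee of DP-SGD. By [13], a multiplier $\sigma\asymp b\sqrt{T\log(1/\delta)}/(n\varepsilon)$ suffices when $T\gtrsim\varepsilon n^2/b^2$. The DP-SGD rate is then $R\nu\sqrt{d/T}$. Our lower bounds involve the larger quantity

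$$
\omega:=\nu\sqrt{d/s}\ \asymp\ \sqrt N\cdot\frac{C\sqrt{d\log(1/\delta)}}{n\varepsilon}.
$$

## 4 Convergence Analysis

We first treat mismatched temperatures and then the balanced order. The lower bounds are proved in Appendix A and the upper bound in Appendix B.

### 4.1 Mismatched Temperatures

**Definition 1.** A method *climbs at slope $\rho$ with probability $1-\zeta$* if there are a convex function $F$ and a unit vector $e$ with the following properties.

1. $F(w)\ge\rho\|w\|$ for all $w$, and $F(Re)=\rho R$ for all $R\ge0$.
2. When every $f_i$ equals $F$, no gradient is clipped.
3. For every $R>0$ and every $\alpha>0$, the run from $w^0=Re$ satisfies, with probability at least $1-\zeta$,
$$F(w^t)\ge\rho R+\alpha\rho^2t\qquad\text{for all }s\le t\le T.$$

Here $w^*=0$, $F^*=0$, and the initial sublevel set lies in the ball of radius $R$. A single loss must defeat all learning rates, and every iterate from the first switch onward must be worse than the starting point.

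**Theorem 1 (Fixed preconditioner).** *For each $\kappa\ge2$ there is $c>0$ with the following property. Let $s\ge1/c$, and let every adaptive phase use (3) with the same diagonal matrices $M,S$, whose diagonal entries lie in $[1/\kappa,\kappa]$. Suppose that*

*(a) two diagonal entries of $M$ differ by at least $1/\kappa$, and*

*(b) $|\Theta_j-1|\ge1/\kappa$ for at least $d/\kappa$ coordinates.*

*Then the method climbs at a slope $\rho\ge c\min\{\omega,C\}$ with probability $1-c^{-1}T^2e^{-cd'}$, where $d'=\min\{d,\,sC^2/\nu^2\}$.*

When $\omega\le C$ and $d\gg\log T$, the excess risk is thus

$$
\Omega\Big(\sqrt N\cdot\frac{RC\sqrt{d\log(1/\delta)}}{n\varepsilon}\Big).
$$

For comparison, averaging the iterates of the first SGD phase alone gives expected excess risk at most $R\sqrt{(C^2+d\nu^2)/s}$ with a tuned learning rate. This is $O(R\omega)$ when $\sigma^2d\ge b^2$. In the worst case, the other $2N-1$ phases spend privacy budget and gain nothing.

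Separate tuning of the two phases does not remove condition (b). If $\lambda\in\{0,1\}$ and a constant fraction of the entries of $D$ are at least twice as large as another constant fraction, no ratio $\alpha'C'^2/(\alpha C^2)$ brings both groups to temperature one. The lower bound $\rho R$ also survives tail averaging and the learning rate $\alpha/\sqrt k$ in round $k$ (Appendix A.2).

The next theorem shows that rule (2) produces a harmful preconditioner on its own.

**Theorem 2 (DP²-RMSProp).** *For each $\kappa\ge2$ there is $c>0$ with the following property. Let $\lambda\in\{0,1\}$, $0\le\beta\le1-1/\kappa$, $1/\kappa\le\epsilon\le1/2$, $s\ge1/c$ and $\omega\le\min\{\kappa,cC\}$. Then (1)–(2) climbs at a slope $\rho\ge c\omega^2$ with probability $1-c^{-1}T^2e^{-c\omega^2d}$.*

Rule (2) is not invariant under rescaling the loss. At the scale where $\omega\asymp1$, the slope has the same order as in Theorem 1.

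### 4.2 The Balanced Order

Now let $\lambda=\frac12$. A *schedule* is a sequence $(D_1,\dots,D_N)$ of positive definite matrices. We allow any rule for selecting it, provided that the result always lies in a nonrandom finite set $\mathcal S$. The assumptions below concern $D=I$ and every matrix $D$ that occurs in $\mathcal S$.

**Assumption 1 (No clipping).** Every subgradient $g$ of every $f_i$ satisfies $\|g\|_{D^{-1}}\le C$.

**Assumption 2 (Bounded sublevel set).** For some $\ell>0$ with $\ell\ge F(w^0)-F^*$, the radii
$$R_D=\sup\{\|w-w^*\|_D:\ F(w)\le F^*+\ell\}$$
are finite and satisfy $\min\{R_I,R_D\}\le R$.

One can always take $R=R_I$. The minimum lets each round use the better of its two geometries.

**Theorem 3 (Balanced order).** *There is a universal constant $c_0$ with the following property. Let Assumptions 1 and 2 hold, let $\zeta\in(0,1)$, and define*

$$
\Lambda=\log\frac{2N|\mathcal S|}{\zeta},\qquad V=\nu^2d+\Big(\nu^2+\frac{C^2}{b}\Big)\Lambda+C^2\log(es),\qquad E=\alpha V+RC\sqrt{\frac{\log(es)}s}.
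$$

*If*

$$
E+\alpha\nu^2d\,\log\Big(1+\frac{R_I^2}{\alpha s\ell}\Big)\le\frac{\ell}{c_0},\tag{4}
$$

*then with probability at least $1-\zeta$,*

$$
F(w^T)-F^*\le c_0\Big(\frac{R^2}{\alpha T}+E\Big).
$$

Up to a logarithm, (4) asks that the error $E$ be smaller than the level $\ell$. Tuning $\alpha$ gives a simpler statement.

**Corollary 1.** *Take $R=R_I$ and $\alpha=R/\sqrt{VT}$, with $\sigma$ calibrated as in Section 3. Suppose that $\sigma^2\ge b$ and $\sigma^2d\ge b^2N\log(es)$. Then with probability at least $1-\zeta$,*

$$
F(w^T)-F^*=O\Big(\frac{RC\sqrt{(d+\Lambda)\log(1/\delta)}}{n\varepsilon}\Big),
$$

*provided that this bound is at most a small universal multiple of $\ell/\log(2N)$.*

Indeed, the conditions on $\sigma$ give $R^2/(\alpha T)\le E=O(R\nu\sqrt{(d+\Lambda)/T})$. Condition (4) follows because $R^2/(\alpha s\ell)\le2NE/\ell\le2N$. Since $\sigma^2$ is proportional to $s$, both conditions hold for sufficiently long phases at any fixed privacy budget.

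For a fixed preconditioner, $|\mathcal S|=1$. Consider the loss of Theorem 1 with $\alpha'=\alpha$, $C'=C$, $\omega\le C$, $d\gg\log T$ and $N$ large. Corollary 1 applies to it with $\ell=\rho R$. Changing only the order of operations therefore improves the best attainable error by a factor of order at least $\sqrt N$.

The corollary also covers learned preconditioners. Round each entry of the DP²-AdaGrad preconditioner monotonically to a grid of $L$ values. Each entry is nondecreasing, so $|\mathcal S|\le(N+1)^{dL}$. In the balanced order, this method is within a factor $O(\sqrt{L\log N})$ of the DP-SGD rate at constant confidence.

**Trade-offs between information and noise.** The term $\log|\mathcal S|$ comes from a union bound, but it cannot be improved.

**Theorem 4 (Cost of choosing the preconditioner).** *There is a universal $c>0$ with the following property. Let $\lambda=\frac12$, $s\ge1/c$ and $1\le m\le\min\{d-2,\,csC^2/\nu^2\}$. There is a rule that selects each $D_k$ from a fixed list of at most $e^{m/c}$ matrices, using only the current iterate, for which the method climbs at a slope $\rho\ge c\nu\sqrt{m/s}$ with probability $1-c^{-1}T^2e^{-cm}$.*

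Here $\log|\mathcal S|\le Nm/c$. The excess risk is therefore $\Omega(R\nu\sqrt{\log|\mathcal S|/T})$, which matches Corollary 1.

## 5 Conclusion and Future Work

Alternation has a cost of its own, separate from noise and staleness in the preconditioner. Both standard orders of privatization can lose a factor $\sqrt N$ with a fixed preconditioner. With long phases, the balanced order pays only for the description length of the schedule.

Our hard losses are nonsmooth and our constants are not optimized, so the size of the effect in practical training remains to be measured. We also leave open whether the term $RC\sqrt{\log(es)/s}$ is necessary, and how the balanced order behaves under active clipping or with the unrounded rule (2).

## A Proofs of the Lower Bounds

In this appendix, $c$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $\kappa$. They do not depend on the number $A$, which is chosen sufficiently large in terms of $\kappa$. The constants in the theorem statements are chosen after $A$. We assume $s\ge A^4$. Each proof specifies a number $\Gamma\in(0,1]$, and we put $\mu=\Gamma/A^2$ and $\eta=\Gamma/A^4$.

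### A.1 The loss and a single phase

Fix $J\subseteq\{3,\dots,d\}$ of size $m$. In the plane of the first two coordinates, let $u=(3,4)/5$ and $e=\pm(4,-3)/5$, with the sign chosen later. Write

$$
x=\langle u,w\rangle,\qquad y=\langle e,w\rangle,\qquad z=w_J,\qquad r=\|z\|.
$$

With $\omega_m=\nu\sqrt{m/s}$, define $F=\omega_m\Phi$, where

$$
\Phi(w)=Ar+|x-r|+\mu\|w\|=\max\{(A-1)r+x,\ (A+1)r-x\}+\mu\|w\|.
$$

The temperature will determine $r$, the variable $x$ will follow $r$, and the preconditioner will transfer the motion of $x$ to $y$.

The function $\Phi$ is convex, positively homogeneous and $(A+3)$-Lipschitz. Property 1 of Definition 1 holds with $\rho=\omega_m\mu$. Every subgradient of $\Phi$ has the form

$$
g=(A-\iota)\hat z+\iota u+\mu g',\qquad|\iota|\le1,\quad\|g'\|\le1.\tag{5}
$$

Here $\iota=\operatorname{sign}(x-r)$ if $x\ne r$, and $\hat z=z/r$ if $z\neq0$. At $z=0$, $\hat z$ is a vector in the unit ball of $\mathbb R^J$.

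From now on we measure $w$ in units of $\alpha s\omega_m$. By homogeneity, (3) becomes

$$
w^{t+1}=w^t-\frac1sMg^t-\frac1{\sqrt{sm}}SZ^t,\qquad g^t\in\partial\Phi(w^t).\tag{6}
$$

The learning rate now enters only through $y_0=R/(\alpha s\omega_m)$. Initially $x=r=0$.

In every phase below, $M$ and $S$ are symmetric, have norm $O(1)$, and are known when the phase begins. They preserve $\mathbb R^J$ and are diagonal on the other coordinates, with $M_1,M_2\asymp1$. Define

$$
\gamma=\frac{\langle e,Mu\rangle}{\langle u,Mu\rangle}=\pm\frac{12(M_1-M_2)}{9M_1+16M_2}.
$$

**The good event.** We require $\big|\|Z_J^t\|-\sqrt m\big|\le\eta\sqrt m$ for all $t<T$. We also require

$$
\Big|\sum_{t\in I}\langle a_t,Z^t\rangle\Big|\le\eta\sqrt{m|I|}
$$

for every time interval $I$ and each of the sequences $a_t=Su$, $a_t=Se$ and $a_t=2Sz_t/\max\{1,r_t\}$. Appendix A.5 adds one more sequence. All are predictable and have norm $O(1)$. Gaussian concentration and the sub-Gaussian martingale bound show that these requirements fail with probability $O(T^2)e^{-c\eta^2m}$. The rest of the argument is deterministic on the good event.

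**Lemma 1.** *Let $h_{t+1}=h_t+\Delta_t+n_t$, where every interval sum of the $n_t$ is at most $\eta$ in absolute value. Let $\eta',\upsilon\ge0$. Suppose that $\Delta_t\le\eta'$ always, and that $\Delta_t\le-\upsilon$ whenever $h_t>H$. Then*
$$h_t\le\max\{h_0-\upsilon t,\ H+\eta'\}+\eta.$$

*Proof.* If $h_i>H$ for all $i<t$, sum the increments from time $0$. Otherwise, sum them from the last $i<t$ with $h_i\le H$. ∎

Put $\varrho_t=2Ar_t$. Square the $J$-component of (6), and use $g_J=A\hat z+O(1)$ and $\|g\|/\sqrt s=O(1/A)$. This gives

$$
r_{t+1}^2=r_t^2+\frac1s\Big[\frac{\|SZ_J^t\|^2}{m}-\varrho_t\langle\hat z_t,M\hat z_t\rangle+O\Big(\frac{1+\varrho_t}A\Big)\Big]-\frac{2\langle Sz_t,Z^t\rangle}{\sqrt{sm}}.\tag{7}
$$

We say that a phase *has temperature* $\Theta\in[\kappa^{-3},\kappa^3]$ if the bracket equals $\phi(\varrho_t)+O((1+\varrho_t)/A)$ for a Lipschitz function $\phi$ with $\phi(\Theta)=0$ and $-\phi'\asymp1$.

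In particular, suppose that for some $a\asymp1$,

$$
M_j=a+O(1/A),\qquad S_j^2=a\Theta+O(1/A)\qquad(j\in J),\tag{8}
$$

with $M$ and $S$ diagonal. Then the phase has temperature $\Theta$, with $\phi(\varrho)=a(\Theta-\varrho)$. SGD phases have $\Theta=1$ and $\gamma=0$.

**Lemma 2.** *Index a phase of temperature $\Theta$ by $0\le t\le s$, and suppose that $r_0,|x_0|\le\kappa^3/A$. Then:*

*(i) Throughout the phase, $|x_t|=O(1/A)$, and $r_t^2$ lies between $r_0^2$ and $\Theta^2/(4A^2)$ up to an error $O(A^{-3})$.*

*(ii) Both $r_s$ and $x_s$ equal $\Theta/(2A)+O(A^{-2})$.*

*(iii) Throughout the phase, $y_t-y_0=\gamma(x_t-x_0)+O(\mu)$.*

*Proof.* There is $c_1=O(1)$ such that, whenever $|\varrho_t-\Theta|\ge c_1/A$, the bracket in (7) has the sign of $\Theta-\varrho_t$ and magnitude at least $1/A$. While $r_t\le1$, the bracket divided by $s$ is $O(A^{-3})$, and the last term of (7) has interval sums at most $\eta$.

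Apply Lemma 1 to $\pm r_t^2$, up to the first time that $r_t>1$, with $H=\pm(\Theta\pm c_1/A)^2/(4A^2)$ and $\upsilon=1/(As)$. This gives the bounds on $r_t^2$ in (i), which show that $r_t$ never exceeds $1$. Since $\upsilon s/2=1/(2A)$ is much larger than $A^{-2}$, it also gives

$$
r_t=\frac{\Theta}{2A}+O(A^{-2})\qquad\text{for }t\ge s/2.
$$

By (5), the drift of $x_t$ is $-\big(\iota_t\langle u,Mu\rangle+O(\mu)\big)/s$. It is always $O(1/s)$, and when $x_t\ne r_t$ it points toward $r_t$ with magnitude at least $c/s$. Apply Lemma 1 to $\pm x_t$, with $H$ the maximum of $\pm r_t$ over the phase. This gives $|x_t|=O(1/A)$. Applying it again on the second half of the phase gives (ii).

Finally, $e-\gamma u$ is orthogonal to both $Mu$ and $M\hat z$. The drift of $y-\gamma x$ is therefore $O(\mu/s)$ per step, and its accumulated noise is $O(\eta)$. This proves (iii). ∎

### A.2 Combining the rounds

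Suppose that all adaptive phases have a temperature $\Theta$ with

$$
|\Theta-1|\ge c\qquad\text{and}\qquad\gamma(\Theta-1)\asymp\Gamma.\tag{9}
$$

By Lemma 2(ii), the starting condition of that lemma holds in every phase. By parts (ii) and (iii), each round increases $y$ by

$$
\gamma\Big(\frac{\Theta-1}{2A}+O(A^{-2})\Big)+O(\mu)\ \ge\ \frac{c\Gamma}A-O\Big(\frac{\Gamma}{A^2}\Big)\ \ge\ 2\mu.
$$

Let $t\ge s$ and $k=\lfloor t/(2s)\rfloor$. Parts (i) and (iii) give $Ar_t\ge c$ and $y_t\ge y_0+2k\mu-O(A\mu)$. Hence

$$
\Phi(w^t)\ge Ar_t+\mu y_t\ge\mu y_0+2(k+1)\mu^2\ge\mu y_0+\mu^2t/s.
$$

Multiplying by $\alpha s\omega_m^2$ restores the original units and gives $F(w^t)\ge\rho R+\alpha\rho^2t$. For each theorem, it remains to verify (9) and the absence of clipping.

Two extensions follow. First, $y_t\ge y_0$ after $O(A)$ rounds, so every convex combination of later iterates has loss at least $\rho R$. Second, in Theorem 1 the learning rate may be divided by up to $3/2$ between rounds. This multiplies the rescaled iterate by at most $3/2$, which preserves the starting condition of Lemma 2. Each round still increases $y$, so $F(w^t)\ge\rho R$ for $t\ge s$.

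### A.3 Proof of Theorem 1

We may assume that $d'$ exceeds any given function of $\kappa$, since otherwise the probability bound is vacuous. Label the two coordinates in (a) as $1$ and $2$.

Cover $[1/\kappa,\kappa]^2$ by $O(A^2)$ squares of side $1/A$. One square contains $(M_j,S_j)$ for at least $cd/A^2$ of the remaining coordinates in (b). Let $J$ consist of $m=\lfloor c'd'/A^2\rfloor$ of them, where $c'\le c$ is small enough that $(A+3)\omega_m\le C/\kappa^2$. Then nothing is clipped, and (8) holds with $\Theta=\Theta_j$ for any fixed $j\in J$.

By (a), $|\gamma|\asymp1$. Choose the sign of $e$ so that $\gamma(\Theta-1)>0$. Then (9) holds with $\Gamma=1$. The slope is $\rho=\omega_m/A^2\ge cA^{-3}\min\{\omega,C\}$. ∎

### A.4 Proof of Theorem 2

We may assume $d\ge3$. Take $J=\{3,\dots,d\}$, $\Gamma=\omega_m/A$ and $\Theta=\epsilon^{1-2\lambda}$, so that $|\Theta-1|\ge\frac12$. Since $D_k\succeq\epsilon I$, nothing is clipped when $(A+3)\omega_m\le\epsilon C$. The hypothesis on $\omega$ ensures this.

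We verify (8) and (9) by induction on the round. Suppose they hold in all earlier rounds. By Lemma 2, every SGD phase so far has taken $x$ from $0$, or from $\Theta/(2A)+O(A^{-2})$, to $1/(2A)+O(A^{-2})$. Its displacement therefore satisfies

$$
|\Delta x|\asymp1/A,\qquad|\Delta y|=O(A^{-2}),\qquad\|\Delta z\|=O(1/A).
$$

Since $w_1=(3x\pm4y)/5$ and $w_2=(4x\mp3y)/5$, we have $|\Delta w_2|\ge\frac54|\Delta w_1|$, and both are of order $1/A$.

The accumulator of an SGD phase is determined by its displacement: $G/s=-\omega_m\Delta w$. By (2), $v$ is a weighted sum of the vectors $(G/s)^2$, with total weight in $[1-\beta,1]$. Consequently

$$
\sqrt{v_j}=O(\Gamma)\ \text{ for all }j,\qquad\sqrt{v_2}-\sqrt{v_1}\asymp\Gamma.
$$

These constants come from Lemma 2 for SGD phases and do not depend on the round. As $\Gamma\le\kappa/A$, every diagonal entry of $D_k$ is $\epsilon+O(1/A)$. This gives (8) with $a=1/\epsilon$. Also $M_1-M_2\asymp\Gamma$, so (9) holds when the sign in $e$ is that of $\Theta-1$.

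The slope is $\rho=\omega_m^2/A^3$. The probability bound follows from $\eta=\omega_m/A^5$. ∎

### A.5 Proof of Theorem 4

Take $\kappa=2$, $\Gamma=1$ and any $J$ of size $m$. Fix a $1/A$-net of the unit sphere of $\mathbb R^J$ with at most $(3A)^m$ points. At the start of an adaptive phase, let $q$ be the net point closest to $\hat z$. Set $D_k=I+(A^4-1)qq^\top$ on $\mathbb R^J$, $D_k=\operatorname{diag}(1,2)$ on the first two coordinates, and $D_k=I$ elsewhere. Include $a_t=q$ in the good event. Since $D_k\succeq I$ and $(A+3)\omega_m\le C$, nothing is clipped.

The preceding SGD phase leaves $\langle q,z\rangle=1/(2A)+O(A^{-2})$. During the adaptive phase, this changes by at most $A^{-4}(A+3)+A^{-2}\eta$. Thus $2A\langle q,z_t\rangle=1+O(1/A)$ throughout, and in particular $\varrho_t\ge1-O(1/A)$. It follows that

$$
\varrho_t\langle\hat z_t,M\hat z_t\rangle=\varrho_t-(1-A^{-4})\frac{(2A\langle q,z_t\rangle)^2}{\varrho_t}=\varrho_t-\frac1{\max\{\varrho_t,1\}}+O(1/A).
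$$

Moreover $\|SZ_J^t\|^2/m=1+O(\eta)$. So (7) holds with $\phi(\varrho)=1-\varrho+1/\max\{\varrho,1\}$, and the phase has temperature $\Theta=(1+\sqrt5)/2$. With the positive sign in $e$, we have $\gamma=6/17$. Hence (9) holds, and $\rho=\omega_m/A^2$. ∎

## B Proof of Theorem 3

Translate so that $w^*=0$ and $F^*=0$. Let $W_D$ be the 2-Wasserstein distance for $\|\cdot\|_D$, let $W=W_I$, and let $h$ be differential entropy. We apply these to random vectors and to their laws. All laws below have finite second moments. Define

$$
\tau=\frac{\alpha\nu^2}2,\qquad\pi\propto e^{-F/\tau},\qquad\mathcal G(p)=\tau\,\mathrm{KL}(p\|\pi)=\mathbb E_pF-\tau h(p)+\text{const}.
$$

The free energy $\mathcal G$ does not depend on $D$. We will show that it nearly decreases in every phase, even after conditioning on an event of probability $e^{-\Lambda}$.

### B.1 Preliminaries

We use four standard facts.

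- **Heat flow** [10, Lemma 5]. If $Z\sim\mathcal N(0,I)$ is independent of $X$ and $h(U)$ is finite, then
$$W^2(X+\varsigma Z,U)\le W^2(X,U)+\varsigma^2\big(h(X+\varsigma Z)-h(U)\big).$$
- **Talagrand's inequality** [15]. $W^2(p,\mathcal N(0,I))\le2\,\mathrm{KL}(p\|\mathcal N(0,I))$.
- **Donsker–Varadhan inequality.** $\mathbb E_pf\le\mathrm{KL}(p\|q)+\log\mathbb E_qe^f$.
- **Generalized geodesics** [14, Proposition 9.3.9]. Let $p,q_0,q_1$ have finite entropy, and let $T_i$ be the optimal map from $p$ to $q_i$. For $\theta\in[0,1]$, the image $q_\theta$ of $p$ under $(1-\theta)T_0+\theta T_1$ satisfies $h(q_\theta)\ge(1-\theta)h(q_0)+\theta h(q_1)$.

The last fact, the convexity of $F$ and Minkowski's inequality give

$$
\mathcal G(q_\theta)\le(1-\theta)\mathcal G(q_0)+\theta\mathcal G(q_1),\qquad W(p,q_\theta)\le(1-\theta)W(p,q_0)+\theta W(p,q_1).\tag{10}
$$

If the base $p$ does not have finite entropy, we first convolve it with a narrow Gaussian. Then (10) holds with an arbitrarily small error in the second inequality. A linear change of variables gives the same statement for $W_D$.

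Convexity gives $F(2w)\ge2F(w)$, and hence $\mathbb E_\pi e^{F/(2\tau)}\le2^d$ by substitution. By Donsker–Varadhan,

$$
\mathbb E_pF\le2\mathcal G(p)+2\tau d.\tag{11}
$$

Markov's inequality gives $\pi(F>2\tau(d+a))\le e^{-a}$, so $\|F\|_{L^2(\pi)}\le5\tau d\le\ell$ by (4). Convexity and Assumption 2 then yield

$$
\|w\|_D\le R_D\max\{1,F(w)/\ell\},\qquad\big(\mathbb E_\pi\|w\|_D^2\big)^{1/2}\le2R_D.\tag{12}
$$

### B.2 Heat flow with perturbed noise

**Lemma 3.** *Let $Y=X+\varsigma\xi$, where $\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\xi\mid X)\,\|\,\mathcal N(0,I)\big)\le k$. Put $\eta=\varsigma\sqrt{2k}$. Then $h(Y)$ is finite, and for every $U$ with finite entropy,*

$$
W^2(Y,U)\le W^2(X,U)+\varsigma^2\big(h(Y)-h(U)\big)+2\eta\big(W(X,U)+W(Y,U)\big)+2\eta^2.
$$

*Proof.* We first show that

$$
h(U)-h(Y)\le2k+W^2(X,U)/\varsigma^2.\tag{13}
$$

Couple $U$ optimally with $X$, conditionally independently of $\xi$ given $X$. Then

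$$
h(Y\mid U)\ge h(Y\mid X)\ge\tfrac d2\log(2\pi\varsigma^2)+\tfrac12\mathbb E\|\xi\|^2-k,
$$

$$
h(U\mid Y)\le h(U-Y)\le\tfrac d2\log(2\pi\varsigma^2)+\frac{\mathbb E\|U-X-\varsigma\xi\|^2}{2\varsigma^2}.
$$

The first line also shows that $h(Y)$ is finite. By Talagrand's inequality, $\mathbb E\|\mathbb E[\xi\mid X]\|^2\le2k$. Therefore

$$
h(U)-h(Y)=h(U\mid Y)-h(Y\mid U)\le k+\frac{W^2(X,U)}{2\varsigma^2}+\frac{W(X,U)\sqrt{2k}}{\varsigma},
$$

which implies (13).

Next we divide the noise into $L$ pieces. Given $(X,\xi)$, draw $\xi_1,\dots,\xi_L$ from the law of $L$ independent standard Gaussian vectors conditioned on $L^{-1/2}\sum_i\xi_i=\xi$. Let $k_i$ be the expected divergence of $\xi_i$ from $\mathcal N(0,I)$, given $X$ and $\xi_1,\dots,\xi_{i-1}$. The chain rule gives $\sum_ik_i\le k$. With a fresh Gaussian $Z$, define

$$
X_i=X+\frac{\varsigma}{\sqrt L}\sum_{j\le i}\xi_j,\qquad\hat X_i=X_{i-1}+\frac\varsigma{\sqrt L}Z,\qquad\eta_i=\varsigma\sqrt{2k_i/L}.
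$$

Talagrand's inequality gives $W(X_i,\hat X_i)\le\eta_i$, and Cauchy–Schwarz gives $\sum_i\eta_i\le\eta$.

For $i<L$, the step from $X_i$ to $Y$ has variance parameter $\varsigma^2(1-i/L)$ and divergence at most $\sum_{j>i}k_j$. Applying (13) to this step, with $\hat X_i$ in place of $U$, gives

$$
h(\hat X_i)-h(Y)\le2\sum_{j>i}k_j+\frac{2k_i}{L-i}\le2k.
$$

Put $a_i=W(X_i,U)$ and $\Delta=\varsigma^2(h(Y)-h(U))+\eta^2$. The heat flow inequality now gives

$$
a_i\le\sqrt{a_{i-1}^2+\Delta/L}+\eta_i\qquad(i<L),
$$

with a nonnegative radicand. If $\Delta\ge0$, induction gives $a_i\le\sqrt{a_0^2+i\Delta/L}+\sum_{j\le i}\eta_j$. If $\Delta<0$, the numbers $\tilde a_i=a_i+\sum_{j>i}\eta_j$ satisfy $\tilde a_i^2\le\tilde a_{i-1}^2+\Delta/L$.

Let $L\to\infty$, noting that $W(X_{L-1},Y)\le(\varsigma\sqrt d+\eta)/\sqrt L$. In the first case we obtain $W(Y,U)\le\sqrt{a_0^2+\Delta}+\eta$. In the second we obtain $W^2(Y,U)\le(a_0+\eta)^2+\Delta$. Each implies the lemma. ∎

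### B.3 A single phase after conditioning

Fix a schedule. Let $P$ be the law of all batches and Gaussian vectors, and let $Q=P(\cdot\mid\mathcal A)$ for an event with $P(\mathcal A)\ge e^{-\Lambda}$. Reveal the variables in the order $B^0,Z^0,B^1,Z^1,\dots$. Let $k_t'$ and $k_t''$ be the expected conditional divergences between $Q$ and $P$ contributed by $B^t$ and $Z^t$. Let $\Lambda_j$ be their sum over phase $j$. By the chain rule,

$$
\sum_j\Lambda_j=\mathrm{KL}(Q\|P)\le\Lambda.
$$

Put $\bar\nu^2=\nu^2+C^2/b$ and $E_0=10\alpha C^2\log(es)$.

**Lemma 4.** *Let phase $j$ use the matrix $D$, and let $p_0,\dots,p_s$ be the laws of its iterates under $Q$. For every $q$ with finite entropy,*

$$
\mathcal G(p_s)\le\mathcal G(q)+\frac{2W_D^2(p_0,q)}{\alpha s}+E_0+11\alpha\bar\nu^2\Lambda_j.
$$

*Proof.* Change variables by $w\mapsto D^{1/2}w$. Relative entropy is unchanged. Because $\lambda=\frac12$, the update becomes $w^{t+1}=w^t-\alpha g^t-\alpha\nu Z^t$, where all subgradients have norm at most $C$. We may therefore assume $D=I$.

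Let $\bar p_t$ be the law of $w^t-\alpha g^t$. For $t=s$, define it using a full subgradient of $F$, and set $k_s'=0$ within this proof. Always $W(p_t,\bar p_t)\le\alpha C$.

*One step.* Under $P$, given the past, $g^t$ has its mean in $\partial F(w^t)$. By Hoeffding's inequality, it is sub-Gaussian with variance parameter $C^2/b$ in every direction. By Donsker–Varadhan, passing to $Q$ shifts its conditional mean by at most $C\sqrt{2k_t'/b}$ in $L^2(Q)$.

Couple $U\sim q$ optimally with $w^t$, conditionally independently of the rest of the run. Expanding $\|w^t-\alpha g^t-U\|^2$ and using convexity gives

$$
W^2(\bar p_t,q)\le W^2(p_t,q)-2\alpha(\mathbb E_{p_t}F-\mathbb E_qF)+2\alpha C\sqrt{2k_t'/b}\;W(p_t,q)+\alpha^2C^2.
$$

Add Lemma 3 for the step from $\bar p_{t-1}$ to $p_t$, where $\varsigma^2=\alpha^2\nu^2=2\alpha\tau$. Bound $W(p_t,q)$ by $W(\bar p_t,q)+\alpha C$ in the linear terms. For $1\le t\le s$ and every $q$ with finite entropy, we obtain

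$$
2\alpha\big(\mathcal G(p_t)-\mathcal G(q)\big)\le a^2-\bar a^2+2e_t(a+\bar a)+3e_t^2+2\alpha^2C^2,\tag{14}
$$

where $a=W(\bar p_{t-1},q)$, $\bar a=W(\bar p_t,q)$ and

$$
e_t=\alpha\nu\sqrt{2k''_{t-1}}+\alpha C\sqrt{2k_t'/b}.
$$

By Cauchy–Schwarz, $\sum_te_t^2\le2\alpha^2\bar\nu^2\Lambda_j$.

*Moving the comparator.* Set $q_1=q$. At step $t$, put $i=s-t+1$. Obtain $q_{t+1}$ from (10) by interpolating from $q_t$ toward $p_t$ with weight $1/i$ and base $\bar p_t$. Then $q_{s+1}=p_s$. Let $a_t,\bar a_t$ be the distances in (14) for $q=q_t$. Allowing for the small error in (10),

$$
a_{t+1}\le\frac{(i-1)\bar a_t+2\alpha C}{i}.
$$

Divide (14) by $i$ and use $2e_ta/i\le a^2/(4i^2)+4e_t^2$, and likewise for $\bar a$. With (10), this gives

$$
2\alpha\big(\mathcal G(q_{t+1})-\mathcal G(q_t)\big)\le\frac{i+\frac14}{i^2}a_t^2-\frac{i-\frac14}{i^2}\bar a_t^2+11e_t^2+\frac{2\alpha^2C^2}i.
$$

For $i\ge2$, the first term of the next step satisfies

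$$
\frac{i-\frac34}{(i-1)^2}a_{t+1}^2\le\frac{i-\frac34}{i^2}\Big(\bar a_t+\frac{2\alpha C}{i-1}\Big)^2\le\frac{i-\frac14}{i^2}\bar a_t^2+\frac{8\alpha^2C^2}{(i-1)^2}.
$$

Here we used $\theta(x+y)^2\le\theta'x^2+\frac{\theta\theta'}{\theta'-\theta}y^2$ for $0<\theta<\theta'$. Summing over $t$ now gives

$$
2\alpha\big(\mathcal G(p_s)-\mathcal G(q)\big)\le\frac{5a_1^2}{4s}+22\alpha^2\bar\nu^2\Lambda_j+2\alpha^2C^2\log(es)+14\alpha^2C^2.
$$

The lemma follows from $a_1^2\le2W^2(p_0,q)+2\alpha^2C^2$. ∎

### B.4 Combining the phases

Keep the schedule fixed, and let $1\le i\le2N$. Suppose that $P(\mathcal A)\ge e^{-\Lambda}$ and that, on $\mathcal A$,

$$
F(w^{js})\le50\ell\qquad\text{for all }j<i.\tag{15}
$$

Let $p^{(j)}$ be the law of $w^{js}$ under $Q$, and set

$$
Y_j=\mathcal G(p^{(j)})-11\alpha\bar\nu^2(\Lambda_1+\dots+\Lambda_j).
$$

*The first phase.* Let $q$ be the law of $(1-\theta)w^0+\theta U$, where $U\sim\pi$ and $\theta^{-2}=1+R_I^2/(\alpha s\ell)$. Since $h(q)=h(\pi)+d\log\theta$, convexity gives $\mathcal G(q)\le\ell+\tau d\log(1/\theta)$. By (12), $W(p^{(0)},q)\le3\theta R_I$. Lemma 4 and (4) give

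$$
Y_1\le19\ell+\tau d\log(1/\theta)+E_0\le20\ell.
$$

*Later phases.* Let $1\le j<i$. Taking $q=p^{(j)}$ in Lemma 4 gives $Y_{j+1}\le Y_j+E_0$.

Suppose further that the matrix $D$ of phase $j+1$ has $R_D\le R$. Then (12) and (15) give $W_D(p^{(j)},\pi)\le52R$. Take $q$ from (10), interpolating from $p^{(j)}$ toward $\pi$ with base $p^{(j)}$. Lemma 4 yields

$$
Y_{j+1}\le\psi(Y_j)+E_0,\qquad\psi(Y)=\min_{0\le\theta\le1}\big\{(1-\theta)Y+\theta^2K\big\},\qquad K=\frac{2\cdot52^2R^2}{\alpha s}.
$$

By Assumption 2, this applies to at least one of any two consecutive phases. Since $\psi$ is nondecreasing and 1-Lipschitz, $Y_{j+2}\le\psi(Y_j)+2E_0$ whenever $j+2\le i$.

*Solving the recursion.* The function $\chi(Y)=Y-\psi(Y)$ equals $Y^2/(4K)$ on $[0,2K]$ and $Y-K$ beyond. It is convex and vanishes at zero, so it is superadditive on $[0,\infty)$. Put

$$
Y_*=\sqrt{8KE_0}+4E_0=O(E).
$$

Then $\chi(Y_*)\ge2E_0$, and so $\psi(Y_*+z)+2E_0\le Y_*+\psi(z)$ for $z\ge0$.

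The numbers $z_j=\max\{Y_{2j+1}-Y_*,0\}$ therefore satisfy $z_{j+1}\le\psi(z_j)\le\min\{z_j,K\}$. For $j\ge1$ we have $1/z_{j+1}\ge1/z_j+1/(4K)$ as long as the terms are positive, so $z_j\le4K/(j+3)$. Together with (11) and (4), for $c_0$ sufficiently large, these bounds give

$$
\mathbb E_QF(w^{is})\le40\ell+O(E)\le50\ell.\tag{16}
$$

If $i=2N$, they also give

$$
\mathbb E_QF(w^T)\le\frac{8K}{N+2}+O(E)\le c_0\Big(\frac{R^2}{\alpha T}+E\Big).\tag{17}
$$

*Removing the conditioning.* For $i<2N$, let $\mathcal A_i$ be the event that (15) holds and $F(w^{is})>50\ell$. Let $\mathcal A_{2N}$ be the event that (15) holds with $i=2N$ and $F(w^T)$ exceeds the right side of (17). If some $P(\mathcal A_i)$ were at least $e^{-\Lambda}$, conditioning on it would contradict (16) or (17). Outside these events the claimed bound holds. For a fixed schedule, it therefore fails with probability at most $2Ne^{-\Lambda}$.

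Finally, run every schedule in $\mathcal S$ with the same batches and Gaussian vectors. With probability at least $1-2N|\mathcal S|e^{-\Lambda}=1-\zeta$, all of these runs satisfy the bound. The run produced by the selection rule coincides with one of them. ∎
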